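# When shocks are rare, imitation turns a diversified financial network into a ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha and Kavitha study financial agents who copy the investment type of whoever earned more, on a given dense liability network. We keep their balance sheets, binomial shocks and learning rule, fix the investment type, and let the agents copy each other's diversification. Each agent retains part of one loan and exchanges the rest for a share of a common pool, so the strategies range from the complete network to the ring. Counterparties are redrawn in every round, and observations are assumed to be correct on balance. Let $\delta$ be the probability of an upward return. Suppose that $\delta^4+\delta^3\ge1$ and that a positive fraction of the $n_0$ initial agents retain their whole loan. We prove that the network then converges to the ring with probability $1-O(1/n_0)$. This holds for every finite menu of strategies and every balance sheet on which a fully repaid agent fails after a downward return and has a surplus after an upward one. For every smaller $\delta$ it fails for some balance sheet. Above the threshold there are balance sheets whose default fraction is $1-\delta$ in the complete network and arbitrarily close to one in the network that imitation selects.

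**Keywords:** Evolutionary stable strategy, Replicator dynamics, Clearing vector, Diversification, Systemic risk.

**JEL Classification:** C73, D85, G21.

## 1 Introduction

We consider agents who lend to one another and invest in risky assets. An agent can fail because its own investment fails, or because its borrowers do not repay [1]. How far failures spread depends on how the loans are distributed. The two standard extremes are the complete network, where every agent lends a little to everyone, and the ring, where every agent has one borrower [2, 3]. For small shocks the former is the most stable regular network and the latter the least stable [3].

Saha and Kavitha [4], extending [5], add evolution to this picture. After each round of clearing, some agents compare two realized returns and copy the investment type behind the larger one. They report that this behaviour keeps the network out of the systemic-risk regime, in which a majority defaults. Their liability graph is dense, so every agent is fully diversified in the limit. *Would this diversification itself survive if the agents applied the same rule to their lending?*

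There is a simple argument on each side. A lender with one borrower usually loses nothing, while a diversified lender always loses a little, so the former wins most comparisons. But as concentrated lenders multiply they form chains along which defaults travel, and this ought to stop their spread.

We determine exactly when this correction can occur. The strategy of an agent is the fraction of one loan that it retains, and the remainder is pooled. Investment types are fixed, shocks are binomial, counterparties are redrawn in every round, and observations are correct on balance. Let $1-\delta$ be the probability of a downward shock, and let $\delta_*=0.81917\ldots$ be the positive root of
$$\delta^4+\delta^3=1 .$$
Our results are as follows.

a) If $\delta\ge\delta_*$, full retention spreads from any positive share to the whole population, with probability tending to one as the initial population grows (Theorem 2). This holds for all balance sheets of Section 2, with the clearing vectors of the finite networks.

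b) For every $\delta<\delta_*$ there is a balance sheet on which contagion stops the spread (Theorem 3).

c) For every $\delta\ge\delta_*$ there are balance sheets on which the default fraction rises from $1-\delta$ in the complete network to nearly one in the limit (Theorem 4).

The reason for a) is that a long chain of defaults must start from a large loss, and large losses raise the average loss borne by the diversified lenders. When $\delta\ge\delta_*$, this average bankrupts them before the chains become frequent enough to reverse the comparisons.

It is known that banks may choose too little diversification. Limited liability rewards risk [6], and in network models this leads banks to too few counterparties or to correlated exposures [7, 8]. Those results concern agents who maximize expected payoffs. Copying the better realization need not favour the higher expected payoff [9], and in the examples for b) it favours the lower one. To our knowledge, neither the selection of the ring by these dynamics nor the threshold has been obtained before.

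The mixtures of ring and complete network are taken from [3], except that here each agent has its own mixing weight. The limit theorems of [10, 11] concern dense graphs, so we use the backward iteration of Loynes [12] instead. General local limits for clearing equations are developed in [13]. The martingale argument is standard for urn processes [14]. The new ingredients are a sharp tail bound for the losses (Lemma 2) and the comparison that follows from it (Theorem 1).

**Organization:** Sections 2 and 3 describe the network and its large-population limit. The dynamics are analysed in Section 4 and evolutionary stability in Section 5. Section 6 treats defaults at the limit, and Section 7 gives an example. Proofs are in the Appendix.

## 2 Finance Network

**Balance sheets:** We follow the risky group of [4]. Each of its $n$ agents owes $y$ in total. Of this, $cy$ is owed within the group, and each agent holds claims of face value $cy$ on the group. Agent $i$ also has a senior liability $v$ and an investment return $K_i$. The returns are independent across agents and rounds. They equal $k_u$ with probability $\delta\in(0,1)$ and $k_d$ with probability $\eta:=1-\delta$.

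If all its borrowers repay, the net worth of agent $i$ is
$$W_i=K_i-v-(1-c)y .$$
We assume that this is positive after an upward return and negative after a downward one. We choose the unit of money so that
$$W_i=1\ \text{ w.p. }\delta,\qquad W_i=-B\ \text{ w.p. }\eta .$$
A *balance sheet* is any triple $(B,y,c)$ with $B,y>0$ and $0<c\le1$.

In [4], $c=\alpha(1+\epsilon)/(\alpha+\epsilon)$, where $\alpha$ is the fraction of funds lent within the group and $\epsilon$ is the share of less risky agents. Here $\epsilon$ is a fixed parameter. The all-risky state $\epsilon=0$ has $c=1$, and there every pair $(B,y)$ is obtained by varying $v\in(k_d,k_u)$ and $\alpha\in(0,1)$.

**Strategies:** In each round the agents are seated uniformly at random on the cycle $\mathbb Z_n$. Agent $i$ makes a loan of face value $cy$ to agent $i+1$. It retains a fraction $\theta_i$ of this loan and exchanges the rest, at face value, for a share of the pool of all unretained loans. The fraction of the loan to $j$ that is held by $i$ is therefore
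$$a_{ij}=\theta_i1_{\{j=i+1\}}+\frac{(1-\theta_i)(1-\theta_{j-1})}{\sum_l(1-\theta_l)},\tag{1}$$
where the last term is zero if the pool is empty. This matrix is doubly stochastic, so the strategies change nobody's total claims or liabilities.

The retention rates come from a finite menu in $[0,1]$ with at least two elements. The largest is denoted by $\theta^*$. We call an agent with $\theta_i=1$ a *holder* and one with $\theta_i=0$ a *pooler*. A population of holders is a ring. A population of poolers is the complete network, whose limit equation is that of the dense graphs in [4].

**Returns and Clearing Vectors:** As in [1, 4], the payments solve
$$X_i=\min\Big\{\Big(K_i+c\sum_ja_{ij}X_j-v\Big)^+,\ y\Big\}.\tag{2}$$
We take the greatest solution, which exists by monotonicity. Let $L_i=c(y-X_i)$ be the loss on the loan to $i$, and put $M=cy$. Then (2) becomes
$$L_i=\min\{M,\ c(Y_i-W_i)^+\},\qquad Y_i=\theta_iL_{i+1}+(1-\theta_i)\bar L,\qquad \bar L=\frac{\sum_j(1-\theta_j)L_{j+1}}{\sum_j(1-\theta_j)}.\tag{3}$$
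Here $Y_i$ is the loss on the portfolio of agent $i$, and $\bar L$ is the loss of a pooler. The net worth of agent $i$ is $V_i=W_i-Y_i$ and its surplus is $V_i^+$. It defaults exactly when $L_i>0$.

## 3 Asymptotic approximation

Let $\mu$ be a distribution on the menu. A *mark* is a pair $\omega=(\Theta,W)$, where $\Theta\sim\mu$ and $W$ is an independent shock. For $p,x\in[0,M]$ define
$$\phi^p_\omega(x)=\min\{M,\ c(\Theta x+(1-\Theta)p-W)^+\}.\tag{4}$$
A *clearing law* of $\mu$ is the law of a random variable $L\in[0,M]$ that satisfies
$$L\overset{d}{=}\phi^m_\omega(L),\qquad m=E[L],\tag{5}$$
with $\omega$ independent of $L$. Under such a law, an agent with retention rate $\theta$ has net worth
$$V_\theta=W-\theta L-(1-\theta)m .$$
Since $E[V_\Theta]=E[W]-m$ and $m\le E[V_\Theta^-]$, we have
$$E[V_\Theta^+]\ge E[W].\tag{6}$$

For i.i.d. marks, the iterates $\phi^p_{\omega_1}\circ\cdots\circ\phi^p_{\omega_k}(0)$ increase with $k$ to a limit $L^p$. It satisfies $|L^p-L^{p'}|\le|p-p'|$, and its law is a clearing law whenever $E[L^p]=p$. If all agents are holders, $L^p$ does not depend on $p$, and we write $L^{\rm ring}$.

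Call a sequence of rounds with $n\to\infty$ *$\mu$-typical* if, for every $k$, the empirical law of the blocks $(\omega_i,\dots,\omega_{i+k})$, $i\in\mathbb Z_n$, converges to the law of i.i.d. marks. The following lemma links (3) and (5).

**Lemma 1.** *Suppose that $E[\Theta]<1$, and that $\bar L\to m$ along a $\mu$-typical sequence. Then $E[L^m]=m$. Moreover, the empirical law of $(\omega_i,L_{i+1})$ converges weakly to the law of an independent pair $(\omega,L^m)$.*

We will not need the clearing law to be unique.

## 4 Financial Replicator Dynamics

**Dynamics:** We use the learning rule of [4]. Round $t$ has $n_t$ agents. After it, $\mathcal N_t$ new agents enter and $\mathcal S_t$ distinct, uniformly chosen agents reconsider their strategies. The pairs $(\mathcal N_t,\mathcal S_t)$ are i.i.d., bounded and independent of the other random draws. We assume that $E[\mathcal N]>0$ and that $n_0$ exceeds the bound on $\mathcal S_t$.

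An entrant compares the surpluses of two independent uniform agents of round $t$. It copies the better one with probability $b_n$ and the worse one otherwise. A reconsidering agent does the same, with probability $b_s$, for the pair formed by itself and one uniform agent. Ties are decided by a fair coin. As in [4], put
$$\beta=(2b_n-1)E[\mathcal N]+(2b_s-1)E[\mathcal S].$$
Observations are *correct on balance* when $\beta>0$.

**Analysis:** Let $\mu_t$ be the distribution of strategies in round $t$, and let $\rho_t=\mu_t(\theta^*)$. For one round, let $\hat\gamma$ be the average of $\operatorname{sgn}(V_i^+-V_j^+)$ over the pairs with $\theta_i=\theta^*>\theta_j$ (zero if there are none). Let $\gamma(n,\mu)$ be its expectation over the seating and the shocks.

Given the round, an entrant chooses $\theta^*$ with probability $\rho_t+(2b_n-1)\rho_t(1-\rho_t)\hat\gamma$. A reconsideration changes the number of users of $\theta^*$ by $(2b_s-1)\rho_t(1-\rho_t)\hat\gamma$ on average. Hence, with $\mathcal F_t$ the history before the seating of round $t$,
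$$h_t:=E[\rho_{t+1}-\rho_t\mid\mathcal F_t]=\frac{\beta\rho_t(1-\rho_t)\gamma(n_t,\mu_t)}{n_t}+O(n_t^{-2}).\tag{7}$$

It remains to find the sign of $\gamma$. The key fact is that, as long as a pooler can survive the mean loss, most loans lose less than the mean.

**Lemma 2.** *Let $\delta\ge\delta_*$, and consider a clearing law with $m\le1$. For every $z\in(0,1]$ with $z\ge2m-1$,*
$$P(L\ge z)\le\frac{\delta}{1+\delta}.\tag{8}$$
*Equality is possible only if $\delta=\delta_*$ and $P(\Theta\le1/2)=0$.*

The next assumption excludes populations in which every surplus is zero, so that there is nothing to learn.

**A.** Either $\theta^*=1$, or $E[W]=\delta-\eta B>0$.

**Theorem 1.** *Assume $\delta\ge\delta_*$ and **A**. Let $\mu$ give positive mass to $\theta^*$ and to some $\theta'<\theta^*$. Under any clearing law of $\mu$, let $V$ and $V'$ be independent copies of $V_{\theta^*}$ and $V_{\theta'}$. Then*
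$$P\big(V>(V')^+\big)>P\big(V'\ge V^+\big).\tag{9}$$

Thus the largest retention rate wins more comparisons than it loses against each rival, whatever the composition of the population. In (9), every tie that a small perturbation could break in favour of the rival is counted as a loss. This allows the inequality to pass to finite networks, and gives the main result.

**Theorem 2.** *Assume $\beta>0$, $\delta\ge\delta_*$ and **A**. For every balance sheet, $\rho_t$ converges almost surely to $0$ or to $1$. For every $a>0$ there is a constant $C$, independent of the initial population, such that*
$$P(\rho_t\to1)\ge1-C/n_0\qquad\text{whenever }\rho_0\ge a .$$

The condition on $\delta$ is also necessary.

**Theorem 3.** *Assume $\beta>0$ and $0<\delta<\delta_*$, and take the menu $\{0,1\}$. There are a balance sheet with $c=1$ and constants $a\in(0,1)$ and $C$ such that*
$$P(\rho_t\to1)\le C/n_0\qquad\text{whenever }\rho_0\le a .$$

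**Remarks:** i) Some failure probability in Theorem 2 is unavoidable, since switching can remove a strategy by chance.

ii) One can read $\theta^*<1$ as a regulatory limit on single-borrower exposure. If $E[W]>0$, Theorem 2 says that the population moves to the limit, wherever it is set.

iii) Suppose that the downward shock takes finitely many negative values instead of one. Theorems 1 and 2 then still hold for $\delta\ge5/6$, as explained after the proof of Lemma 2.

## 5 Limit points and ESS

Following [4], give an agent utility $+1$ for a comparison won and $-1$ for one lost. In a population $\mu$, the utility of the rate $\theta$ is
$$u(\theta,\mu)=\sum_{\theta'}\mu(\theta')\,E\big[\operatorname{sgn}(V_\theta^+-V_{\theta'}^+)\big],$$
with independent net worths. Its average under $\mu$ is zero.

**The ring:** Let $\delta\ge\delta_*$ and $0<\mu(1)<1$. Theorem 1 gives $u(1,\mu)>0$, so the other agents have negative average utility. Full retention is therefore an evolutionary stable strategy (ESS) against every mixed strategy on the menu, and the mutants need not be few.

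**The complete network:** Let all agents be poolers, and let $E[W]>0$. By (6), $m<1$. Hence $L=0$ with probability $\delta$ and $L=m/\eta$ otherwise. A mutant with small $\theta>0$ has a positive surplus whenever its own return is upward, and its utility is $\delta^2(2\delta-1)$. So the complete network can be invaded as soon as $\delta>1/2$. The larger threshold $\delta_*$ is what ensures that an invasion runs to completion.

**Average dynamics:** Agents who observe many returns, as in [5], compare expected surpluses. By Jensen's inequality $E[V_\theta^+]$ is nondecreasing in $\theta$ for every $\delta$, which is the risk-shifting effect of [6]. This does not decide the sign in (7). In the populations that block the spread in Theorem 3, holders have the strictly larger expected surplus and still lose ground.

## 6 Systemic risk at the limit

We now compare the selected network with the complete one, in the all-risky state $c=1$. Let $\lambda=\eta B/\delta$, so that $\lambda<1$ means $E[W]>0$. In that case the equation $\delta e^{-\sigma}+\eta e^{\sigma B}=1$ has a unique root $\sigma>0$.

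**Theorem 4.** *Let $c=1$ and $\lambda<1$.*

*a) In the complete network, the default fraction converges in probability to $1-\delta$ as $n\to\infty$.*

*b) Let $\theta^*=1$. Almost surely on $\{\rho_t\to1\}$, the default fraction of round $t$ converges to*
$$P(L^{\rm ring}>0)\ \ge\ \lambda\big(1-e^{-\sigma(y-B)}\big).$$

Fix any $\delta\ge\delta_*$. Choose $B$ so that $\lambda$ is close to one, and then choose $y$ large. In the complete network only the agents hit by a shock default. By Theorems 2 and 4, any positive initial share of holders leads, with probability $1-O(1/n_0)$, to a network in which nearly all agents default in every round.

## 7 Numerical Observations

The following values are computed from (5), not simulated. Take $\delta=0.9$, $c=1$ and $B=y=8$, with a share $\rho$ of holders and the rest poolers. With $r=\delta\rho$, the mean loss solves
$$m=\eta\sum_{j=0}^{7}(8-j)r^j+\delta(1-\rho)\sum_{j\ge0}(m-1-j)^+r^j .$$

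| Share of holders $\rho$ | 0 | 0.25 | 0.30 | 0.50 | 1 |
|---|---|---|---|---|---|
| Mean loss $m$ | 0.800 | 0.995 | 1.122 | 1.556 | 2.874 |
| Default fraction | 0.100 | 0.129 | 0.767 | 0.632 | 0.570 |

Converting the first quarter of the population raises the default fraction by only three percentage points. Soon afterwards $m$ passes $1$ and all poolers fail together. From then on no pooler can win a comparison, so the collapse itself pushes the agents towards the ring.

## 8 Conclusions

We applied the imitation rule of [4] to the choice between retaining and pooling loans. With binomial shocks and observations that are correct on balance, it selects the ring for all balance sheets exactly when $\delta^4+\delta^3\ge1$. The selected network can lie deep in the systemic-risk regime although the complete network has no contagion.

Three extensions remain open. The first is the joint evolution of retention rates and investment types. This matters because the less risky strategy of [4] can invade once more than half of the agents default. The second is a menu of portfolios spread over finitely many borrowers. The third is a continuous distribution of upward returns, since our proofs use that all upward returns are equal.

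## 9 Appendix

### 9.1 Details of the asymptotic approximation

**Proof of Lemma 1:** By (4),
$$|\phi^p_\omega(x)-\phi^{p'}_\omega(x')|\le\Theta|x-x'|+(1-\Theta)|p-p'| .$$
Iterating (3) $k$ times therefore gives
$$\big|L_{i+1}-\phi^m_{\omega_{i+1}}\circ\cdots\circ\phi^m_{\omega_{i+k}}(0)\big|\le|\bar L-m|+M\theta_{i+1}\cdots\theta_{i+k}.$$
The average of the right side over $i$ tends to $M(E[\Theta])^k$. The joint empirical law of $\omega_i$ and the $k$-fold iterate converges, by typicality, to its i.i.d. counterpart. Letting $k\to\infty$ proves the weak convergence. The formula for $\bar L$ in (3) then gives
$$m=\frac{E[(1-\Theta)L^m]}{E[1-\Theta]}=E[L^m].\qquad\blacksquare$$

We will use the lemma through the following observation.

**Transfer to finite networks.** Let $I\subset(0,1)$ be a compact interval. Suppose that $\liminf\hat\gamma>0$ along every $\mu$-typical sequence for which $\mu(\theta^*)\in I$ and $\bar L$ converges. Then there is $\gamma_I>0$ such that $\gamma(n,\mu)\ge\gamma_I$ for all large $n$ and all compositions with $\mu(\theta^*)\in I$. The same holds with the signs reversed.

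Indeed, otherwise there is a sequence with $n\to\infty$, $\mu_n\to\mu$, $\mu(\theta^*)\in I$ and $\limsup\gamma(n,\mu_n)\le0$. Under uniform seating, the marks at any fixed number of distinct seats are asymptotically i.i.d. By Chebyshev's inequality, all block frequencies converge in probability. So along a subsequence the rounds are almost surely $\mu$-typical.

For each such outcome, choose a further subsequence that attains $\liminf\hat\gamma$ and along which $\bar L$ converges. This shows that $\liminf\hat\gamma>0$ almost surely. Since $|\hat\gamma|\le1$, Fatou's lemma gives a contradiction.

### 9.2 Proofs

We use repeatedly that $\delta_*^2>2/3$. This holds because $(2/3)^2+(2/3)^{3/2}<1$.

**Proof of Lemma 2:** Let $T(x)=P(L\ge x)$ and $Y=\Theta L+(1-\Theta)m$. Define
$$L^u=\min\{M,\ c(Y-1)^+\},\qquad L^d=\min\{M,\ c(Y+B)\}.$$
By (5), $T(x)=\delta P(L^u\ge x)+\eta P(L^d\ge x)$. For $x>0$, the event $L^u\ge x$ forces $Y\ge1+x$. Since $m\le1$, it also forces $L\ge1+x$. Thus
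$$\frac{T(x)-\eta}{\delta}\le P(L^u\ge x)\le T(x+1).\tag{10}$$

Put
$$t_j=1-\frac1{\delta^j(1+\delta)} .$$
Then $t_0=\delta/(1+\delta)$ and $t_{j+1}=(t_j-\eta)/\delta$. The condition $\delta\ge\delta_*$ says that $t_3\ge0$. Equivalently $t_2\ge\eta$, with equality only at $\delta_*$.

Suppose that $T(z)\ge t_0$. By (10),
$$T(z+1)\ge P(L^u\ge z)\ge t_1,\qquad T(z+2)\ge P(L^u\ge z+1)\ge t_2 .$$
The bounds by $t_1$ and $t_2$ are strict if $T(z)>t_0$. We must show that $T(z)=t_0$, $\delta=\delta_*$ and $P(\Theta\le1/2)=0$.

**Case 1: $M<z+3$.** Here $T(z+3)=0$, so (10) gives $T(z+2)\le\eta$. If $\Theta\le1/2$, then $Y\le(z+4)/2<z+2$, and hence $L^u<z+1$. Since $\Theta$ and $L$ are independent,
$$\eta\le t_2\le P(L^u\ge z+1)\le P(\Theta>1/2)\,T(z+2)\le P(\Theta>1/2)\,\eta .$$
All these inequalities are therefore equalities, which gives the three assertions.

**Case 2: $M\ge z+3$.** We derive a contradiction. Integrate $T$ over $[0,z]$, $[z,z+1]$, $[z+1,z+2]$ and $[z+2,2z+2]$ to get
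$$\frac{1+z}2\ge m\ge zT(z)+t_1+t_2+zT(2z+2).\tag{11}$$
Now $t_1+t_2=2-\delta^{-2}>1/2$, so $T(z)+T(2z+2)<1/2$. In particular,
$$T(z)<\frac12,\qquad T(2z+2)<\frac12-t_0=\frac{\eta}{2(1+\delta)}.\tag{12}$$
Note that $2z+2\le z+3\le M$.

Suppose first that $c(1+B)\ge z+2$. On $\{L^u\ge z\}$ we have
$$c(Y+B)=c(1+B)+c(Y-1)\ge2z+2,$$
so $L^d\ge2z+2$. Hence $T(2z+2)\ge\eta t_1$. The inequality $t_1>1/(2(1+\delta))$ is equivalent to $2\delta^2+\delta>2$, which is true. This contradicts (12).

Suppose next that $c(1+B)<z+2$. Then $L^d\ge z+2$ forces $Y>1$, and hence $L>1\ge z$. By (12) this has probability less than $1/2$. Therefore
$$\eta\le T(z+2)\le\eta/2+\delta T(z+3).$$
It follows that $T(2z+2)\ge T(z+3)\ge\eta/(2\delta)$, which again contradicts (12). $\blacksquare$

If the downward shock has several sizes, (10) and (11) remain valid. With $T(z)\ge t_0$ and $z\le1$, (11) implies $t_0+t_1+t_2\le1$. This is false for $\delta\ge5/6$, because $5/11+14/25>1$ and each $t_j$ increases with $\delta$. So (8) holds strictly. The proofs of Theorems 1 and 2 use no other property of the downward shock than its sign and its finite range. This proves Remark iii).

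**Proof of Theorem 1:** Write $\theta=\theta^*$ and $q=P(L=0)$, and define
$$g(x)=m+\theta(x-m),\qquad \tilde g(x)=m+\theta'(x-m).$$
Then $V=W-g(L)$ and $V'=W'-\tilde g(L')$, where $(W,L)$ and $(W',L')$ are i.i.d. We have $m>0$, since an agent with a downward return defaults. Call the events on the left and right of (9) a *win* and a *loss*. They are disjoint. Let $\Delta$ be the difference of their probabilities.

**Case A: $m>1$.** We first show that $s:=1-(1-\theta)m$ is positive. This is clear if $\theta=1$. Otherwise $E[W]>0$, so $V_\Theta>0$ with positive probability by (6), and $V_\Theta\le s$ always.

For the mark $\omega=(\theta,1)$ we have $\phi^m_\omega(x)\le(x-s)^+$. This mark has positive probability, and $\lceil M/s\rceil$ repetitions of it send all of $[0,M]$ to $0$. Iterating (5) gives $q>0$.

If $\tilde g(x)\le1$, then $x<m$, and so $g(x)<\tilde g(x)$. Thus, for any given shock and loan loss, the rate $\theta$ yields strictly more than $\theta'$ whenever $\theta'$ yields a nonnegative net worth. On a loss we therefore have
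$$W'-g(L')>V'\ge V^+\ge\big(W-\tilde g(L)\big)^+ .$$
In other words, exchanging $(W,L)$ with $(W',L')$ turns every loss into a win. This exchange preserves probability. The event $\{W=W'=1,\ L=L'=0\}$ is a win and is fixed by the exchange, so it is disjoint from the image of the losses. Hence $\Delta\ge\delta^2q^2>0$.

**Case B: $m\le1$.** Let $\kappa=\theta'/\theta$ and $z=(1-\kappa)m\in(0,1]$. If $L<z$, then
$$g(L)<(1-\theta')m\le\min\{1,\tilde g(L')\}.$$
So $\{W=1,\ L<z\}$ is a win. A loss requires that this event fails and that $V'\ge0$. With $f=P(L<z)$, independence gives
$$\Delta\ge\delta f-(1-\delta f)P(V'\ge0).\tag{13}$$

*Sub-case 1: $\kappa(2-m)\le1-m$.* Here $z\ge m/(2-m)\ge2m-1$. Also $\theta'\le\kappa\le1/2$, so $P(\Theta\le1/2)>0$. Lemma 2 gives $f>1/(1+\delta)$. Since $P(V'\ge0)\le\delta$, (13) yields
$$\Delta\ge\delta\big((1+\delta)f-1\big)>0 .$$

*Sub-case 2: $\kappa(2-m)>1-m$.* Since $\tilde g-m=\kappa(g-m)$, the inequality $\tilde g(L')\le1$ forces $g(L')<2$. Thus
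$$P(V'\ge0)\le\delta P(g(L)\le2).$$
The portfolio loss $\Theta L+(1-\Theta)m$ lies between $m$ and $g(L)$. Hence (5) gives $P(L\le x)\ge\delta P(g(L)\le1+x)$ for all $x\ge0$. Moreover, $L\le1$ implies $g(L)\le1$. Therefore
$$q\ge\delta P(g(L)\le1)\ge\delta P(L\le1)\ge\delta^2P(g(L)\le2).$$
This shows that $P(V'\ge0)\le q/\delta$. Together with Lemma 2, applied at the point $1$, it also shows that $q\ge\delta/(1+\delta)$. Using $f\ge q$ in (13), we obtain
$$\Delta\ge\frac q\delta\,(\delta^2+\delta q-1)\ge\frac q\delta\Big(\frac32\,\delta^2-1\Big)>0.\qquad\blacksquare$$

**Lemma 3.** *Let $0<a<b<1$. Suppose that $h_t\ge0$ whenever $\rho_t\in[a,b]$ and $n_t$ exceeds some constant. Then almost surely $\rho_t$ passes from $[b,1]$ to $[0,a)$ only finitely often, and the probability that it ever does is at most $C/n_0$. The same holds with the sign and the direction reversed.*

**Proof:** Write $\rho_t=\rho_0+\mathcal M_t+\sum_{s<t}h_s$, where $\mathcal M$ is a martingale. The increments of $\rho$ and $\mathcal M$ are $O(1/n_t)$. The population spends an expected time of at most $1/P(\mathcal N\ge1)$ at each size, so
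$$E\sum_tn_t^{-2}=O(1/n_0).$$
Thus $\mathcal M$ converges almost surely, and Doob's inequality gives $E[\sup_t\mathcal M_t^2]=O(1/n_0)$.

Once $n_t$ is large, the steps of $\rho$ are below $(b-a)/2$ and the drift on $[a,b]$ is nonnegative. Consider a passage from the step after its last visit to $[b,1]$. Over that stretch $\mathcal M$ must fall by at least $(b-a)/2$. Both claims follow, after enlarging $C$ to cover small $n_0$. $\blacksquare$

**Proof of Theorem 2:** Take a $\mu$-typical sequence with $0<\mu(\theta^*)<1$ and $\bar L\to m$. Then $E[\Theta]<1$. By Lemma 1, for each rate $\theta$ of positive mass, the empirical law of the net worths of its users converges to the law of $V_\theta$ under a clearing law. For real $x$ and $x'$,
$$\operatorname{sgn}\big(x^+-(x')^+\big)\ge1_{\{x>(x')^+\}}-1_{\{x'\ge x^+\}},$$
and the right side is bounded and lower semicontinuous. Rates of zero mass contribute $o(1)$ to $\hat\gamma$. The portmanteau theorem and Theorem 1 therefore give $\liminf\hat\gamma>0$.

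By the transfer in Section 9.1 and by (7), each compact interval $I\subset(0,1)$ has a constant $c_I>0$ such that
$$h_t\ge c_I/n_t\qquad\text{whenever }\rho_t\in I\text{ and }n_t\text{ is large}.$$
By Lemma 3, every interval with rational endpoints in $(0,1)$ is crossed downwards finitely often. Hence $\rho_t$ converges. A limit in $(0,1)$ is impossible, because $\mathcal M$ converges while $\sum_t1/n_t=\infty$.

Finally, we may assume $a<1$. If $\rho_0\ge a$, convergence to $0$ requires a downward passage through $[a/2,a]$, which has probability at most $C/n_0$. $\blacksquare$

**Proof of Theorem 3:** Take $c=1$, let $\rho$ be the share of holders, and recall that $t_0=\delta/(1+\delta)$. It suffices to find a balance sheet and a nondegenerate compact interval $I\subset(0,1)$ such that, for $\rho\in I$, every solution of $E[L^m]=m$ satisfies
$$m<1,\qquad P(L^m>1)>t_0.\tag{14}$$
To see this, take a typical sequence with $\bar L\to m$. Eventually every pooler with an upward return has a positive surplus. A holder has a positive surplus only if its return is upward and $L_{i+1}\le1$. With $f=P(L^m\le1)$, Lemma 1 gives
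$$\limsup\hat\gamma\le\delta f-\delta(1-\delta f)<0 .$$
The transfer in Section 9.1, (7) and Lemma 3 then prove the theorem, with $a=\min I$.

We use the balance sheets $(B+x,\,y+x,\,1)$, with $x>0$ small and $(B,y)$ as in the table. Here $r=\delta\rho$. We will show that the loss exceeds $1$ with probability at least $\tau$, and that its mean tends to $e$ as $x\downarrow0$.

| Row | Range of $\delta$ | $B$ | $y$ | Population | $\tau$ | $e$ |
|---|---|---|---|---|---|---|
| 1 | $(0,\,0.6]$ | 1 | 1 | mixed | $\eta$ | $\eta$ |
| 2 | $[0.6,\,0.75]$ | 2 | 2 | mixed | $\eta(1+r)$ | $\tau+\eta$ |
| 3 | $[0.75,\,0.785]$ | 2 | 3 | ring | $\dfrac{1-\delta^2}{1-\delta^2\eta}$ | $\eta+(2-\delta^2)\tau$ |
| 4 | $[0.785,\,0.7904]$ | 5/2 | 3 | ring | $1-\delta^2+\delta^2\eta(1-\delta^3)$ | $3-\delta-\delta^2-\delta^3-\frac12\delta^3(1-\delta^3)$ |
| 5 | $[0.7904,\,\delta_*)$ | 3 | 3 | mixed | $\eta(1+r+r^2)$ | $\tau+\eta(2+r)$ |

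**Rows 1, 2 and 5.** An agent with a downward return pays nothing. For $p\le1$, a pooler with an upward return pays in full. Hence, for $p\le 1$,
$$P(L^p=y+x-j)=\eta r^j\qquad(0\le j\le y),$$
and $L^p=0$ otherwise. This gives the entries.

The map $p\mapsto E[L^p]$ is $\delta$-Lipschitz, since $L^p$ does not depend on $p$ when the first shock is downward. So if the mean just computed is below $1$, it is the only fixed point. By continuity, it remains to find one $r\in(0,\delta)$ with $\tau>t_0$ and $e<1$.

In row 1 every $r$ works. In row 2 we need $t_0<\tau<\delta$, while $\tau$ ranges over $(\eta,1-\delta^2)$. These intervals meet, because $\eta<\delta$ and $1-\delta^2\ge7/16>3/7\ge t_0$.

In row 5, $\tau$ increases from $\eta$ to $1-\delta^3$. We have $\eta<t_0$, and $t_0<1-\delta^3$ because $\delta<\delta_*$. So $\tau=t_0$ at some $r_*\in(0,\delta)$. At that point, $e<1$ is equivalent to
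$$r_*<r_1:=(1-\delta^2)^{-1}-2 .$$
Since $r_1>0$, this is equivalent to $\eta(1+r_1+r_1^2)>t_0$, which simplifies to
$$\delta(1+3\delta)(1-\delta^2)<1 .$$
The left side decreases on $[0.75,1]$ and equals $0.99993\ldots$ at $\delta=0.7904$. Any $r$ slightly above $r_*$ therefore works.

**Rows 3 and 4.** First let $L$ be the ring loss at $x=0$, and put $\tau=P(L\ge1)$ and $e=E[L]$. In row 3, $L\in\{0,1,2,3\}$ and
$$P(L=3)=\eta\tau,\qquad P(L\ge2)=\eta+\delta\eta\tau,\qquad \tau=\eta+\delta P(L\ge2).$$
In row 4, $P(L=0)=\delta^3$, and for $j=0,1,2$,
$$P(L=3-j)=\delta^j\eta(1-\delta^3),\qquad P(L=\tfrac52-j)=\delta^{j+3}\eta .$$
These identities give the entries. In both rows $\tau$ and $e$ decrease with $\delta$, while $t_0$ increases. So it is enough to check the endpoints:

- Row 3: $e<0.982$ at $\delta=0.75$, and $\tau>0.442>0.440>t_0$ at $\delta=0.785$.
- Row 4: $e<0.991$ at $\delta=0.785$, and $\tau>0.44155>0.44147>t_0$ at $\delta=0.7904$.

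Now let $L(x)$ be the ring loss for $0<x<1$, built from the same shocks. Four consecutive holders with upward returns reset any loss to zero. Induction from the first such run shows that $L(x)\ge L$, that $L(x)\ge L+x$ whenever $L>0$, and that $L(x)\to L$ as $x\downarrow0$. Hence $P(L(x)>1)\ge\tau>t_0$, and $E[L(x)]<1$ for small $x$.

Fix such an $x$. As $\rho\uparrow1$, all agents up to the end of the first such run of shocks are holders with probability tending to one. On that event $L^p=L(x)$ for every $p$. So (14) holds for all $\rho$ close enough to $1$. $\blacksquare$

**Proof of Theorem 4:** a) By (1) and (3), $\sum_iY_i=\sum_iL_i\le\sum_iV_i^-$. Hence $\sum_iV_i^+\ge\sum_iW_i$, which is positive with probability tending to one. In the complete network all agents with an upward return have the same net worth, so on this event it is positive. The defaulters are then exactly the agents with a downward return.

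b) A run of $\lceil y\rceil$ holders with upward returns resets any loss to zero. Fix $k$. If the agents $i,\dots,i+k-1$ are holders and their shocks contain such a run, then $L_i$ is the same function of these $k$ shocks as $L^{\rm ring}$ is of its first $k$ shocks. The fraction of these windows that contain a non-holder is at most $k(1-\rho_t)$.

The frequency of each pattern of $k$ shocks in round $t$ converges almost surely to its probability. This follows from the bounded differences inequality and the conditional Borel–Cantelli lemma, since $n_t$ grows linearly. The probability that $k$ shocks contain no such run tends to zero as $k\to\infty$. Letting $t\to\infty$ and then $k\to\infty$ proves the convergence.

For the bound, let $L=L^{\rm ring}$ and $V=W-L$. By (5), $E[L]=E[\min\{y,V^-\}]$. Therefore
$$\delta P(L=0)\le E[V^+]=E[W]+E[(V^--y)^+]\le\delta-\eta B+\eta B\,P(L>y-B).$$
This rearranges to $P(L>0)\ge\lambda P(L\le y-B)$. Dropping the cap in (4) shows that
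$$L\le\sup_{k\ge0}\,(-W_1-\dots-W_k).$$
The process $\exp(-\sigma(W_1+\dots+W_k))$ is a nonnegative martingale of mean one. The maximal inequality gives the Lundberg bound $P(L>y-B)\le e^{-\sigma(y-B)}$. $\blacksquare$

## References

[1] L. Eisenberg and T. H. Noe. Systemic risk in financial systems. *Management Science* 47 (2001), 236–249.

[2] F. Allen and D. Gale. Financial contagion. *Journal of Political Economy* 108 (2000), 1–33.

[3] D. Acemoglu, A. Ozdaglar and A. Tahbaz-Salehi. Systemic risk and stability in financial networks. *American Economic Review* 105 (2015), 564–608.

[4] I. Saha and V. Kavitha. Systemic-risk and evolutionary stable strategies in a financial network. arXiv:2207.07574 (2022).

[5] I. Saha and V. Kavitha. Financial replicator dynamics: emergence of systemic-risk-averting strategies. arXiv:2003.00886 (2020).

[6] M. C. Jensen and W. H. Meckling. Theory of the firm: managerial behavior, agency costs and ownership structure. *Journal of Financial Economics* 3 (1976), 305–360.

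[7] M. O. Jackson and A. Pernoud. Distorted investment incentives, regulation, and equilibrium multiplicity in a model of financial networks. Working paper (2019).

[8] M. Elliott, C.-P. Georg and J. Hazell. Systemic risk shifting in financial networks. *Journal of Economic Theory* 191 (2021), 105157.

[9] K. H. Schlag. Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. *Journal of Economic Theory* 78 (1998), 130–156.

[10] V. Kavitha, I. Saha and S. Juneja. Random fixed points, limits and systemic risk. arXiv:1809.05243 (2018).

[11] I. Saha and V. Kavitha. Random fixed points, systemic risk and resilience of heterogeneous financial network. arXiv:2112.03598 (2021).

[12] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58 (1962), 497–520.

[13] H. Amini and Z. Wu. Local weak limits for equilibrium and risk in economic networks. arXiv:2609.27107 (2026).

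[14] R. Pemantle. A survey of random processes with reinforcement. *Probability Surveys* 4 (2007), 1–79.
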